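# Backpressure without Regulators Can Be Unstable in Network Computation, at Arbitrarily Low Load on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that answers queries carries raw data to computation nodes and results onward to a destination. Backpressure (BP) routing approaches the largest feasible query rate $\lambda^*$ when results are released by a regulator that pads them with dummy packets. Destounis, Paschos and Koutsopoulos conjectured that the regulator can be dropped. We show that in general it cannot. (*i*) In their undirected model, for every load above $6/7$, the unregulated policy is unstable on some tree under a local rule for choosing which packets to send. (*ii*) On directed networks it can be unstable at an arbitrarily small fraction of $\lambda^*$, however packets are chosen. (*iii*) Classical BP itself can be unstable at arbitrarily low load on a directed wired network with three flows, one of which is generated by the deliveries of another. We also prove the conjecture for undirected networks with bounded arrivals when the only computation node is a source with a sufficiently fast processor. The general undirected case with oldest-first or FIFO service remains open.

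## I. Introduction

Stream analytics, sensor fusion and edge inference all move data in stages. Measurements travel to a processor, and the output of the processor becomes new traffic on the same network. Part of the network's input is therefore produced by the network itself.

BP routing [2], [3] is an attractive way to carry such traffic. It is local, needs no traffic statistics, and supports every rate vector inside the capacity region. That guarantee assumes that arrivals do not depend on the queues. Destounis, Paschos and Koutsopoulos [1] restore the assumption with a regulator, which releases results in step with the external query arrivals and sends dummy packets when no result is ready. Supported by simulations, they conjecture that the policy $\bar\pi_3$, which simply injects each result when it is computed, is stable at every rate below $\lambda^*$.

This raises a question that goes beyond network computation: *does BP keep its throughput guarantee, or any fixed fraction of it, when its deliveries trigger further traffic?* We show that in general it keeps no fixed fraction.

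### A. Motivating Example

Let a computation node $n$ be joined to two sources and a destination by three undirected links of capacity one, so that $\lambda^*=1$. Suppose a batch of $B$ queries is waiting. Source 1 sends its packets in order, and source 2 sends them in reverse order.

1. For $B/2$ slots no two packets match, and the link to the destination is idle.
2. Each of the remaining $B$ packets produces a result. If these results must leave $n$ promptly, then $2B$ packets cross its three links, which takes $2B/3$ slots.

The batch takes $7B/6$ slots. A regulator would hold the results at $n$ and lose nothing. BP instead sees a tall queue of results and pushes it toward the sources. Section III turns this observation into a proof. Section IV builds a different feedback loop that needs no reordering and loses almost all of the capacity.

### B. Related Work

Throughput-optimal policies for network computation account for the dependence between stages. Maximum-pressure policies [4], [5] compare the queues before and after each processing step. The policies of [6], [7] charge a request's whole route to virtual queues when it arrives, and [7] does so for general computation graphs with tagged inputs. None of these results covers plain BP run on dependent flows. Neither does stability against adversarial arrivals [8], which requires a fixed bound on burstiness.

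Instability caused by feedback goes back to Kumar and Seidman [9] and Rybko and Stolyar [10], and regulators were introduced to remove it [11]. Bramson [12] showed that FIFO networks can be unstable at arbitrarily low load.

The closest results concern MaxWeight scheduling in multihop networks, which can be read as BP for chains of dependent one-hop flows. Andrews and Zhang [13] found an unstable fluid variant. Bramson, D'Auria and Walton [14] proved instability of the stochastic system, using fixed routes, interference constraints and a load above $1/2$. We borrow their device of spreading a large backlog over many short queues. Our networks have no interference, every packet may use every link, and in the directed case the load is arbitrarily small.

We also use fluid limits [15], the sum-and-difference substitution for two-commodity flows [16], [17], and the nonexpansiveness of MaxWeight dynamics (see [18]).

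### C. Our Contribution

- We prove the conjecture for undirected networks with bounded arrivals when the only computation node is a source whose processor keeps up with its links (Theorem 1).
- We disprove it in the undirected model of [1], at every load above $6/7$ (Theorem 2). The BP rule of [1] allows any packets of the chosen queue to be sent, and this counterexample uses one particular local choice.
- On directed networks, we show that $\bar\pi_3$ can be unstable at arbitrarily low load for every choice of packets (Theorem 3). The same holds for classical BP with one dependent flow, without tags or load balancing (Theorem 4).

Section II gives the model. Section III treats one computation node, Section IV treats several, and Section V concludes. Two longer proofs are in the Appendix.

## II. Model and Problem Statement

### A. Network, Resources and Query Streams

Time is slotted, and link $e$ carries at most $R_e$ packets per slot, where $R_e$ is a positive integer. In an *undirected* network, as in [1], the two directions share this capacity. In a *directed* network each link has one direction.

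In slot $t$, $A(t)$ queries arrive, i.i.d. with mean $\lambda$. A query creates one raw packet at each of the sources $s_1,s_2$, both with the same tag. It is assigned to a computation node $n\in\mathcal N_C$, which can combine at most $C_n$ equally tagged pairs per slot. The result must reach the destination $d$.

### B. Queueing Model and Policy

Each $n\in\mathcal N_C$ has three commodities: raw packets $(1,n)$ and $(2,n)$ with sink $n$, and results $(0,n)$ with sink $d$. Node $v$ holds $Q_v^{(i,n)}$ packets of commodity $(i,n)$, and this number is zero at the sink. Raw packets that reach $n$, or are created there, wait in a separate computation queue. Decisions use the state at the start of a slot and take effect at the start of the next.

> **BP routing.** The *differential* of a commodity on a link from $p$ to $q$ is its queue length at $p$ minus its queue length at $q$. Each link picks a commodity and a permitted direction with the largest differential. If that differential is positive, the link takes $R_e$ packets of the commodity, or fewer if the queue runs out.

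A *selection rule* specifies which packets are taken. Policy $\bar\pi_3$ acts as follows.

- **Load balancing.** All queries of a slot go to a node $n$ minimizing
$$Q_{s_1}^{(1,n)}+Q_{s_2}^{(2,n)}+Q_n^{(0,n)}+H_n. \tag{1}$$
Here $H_n(t+1)=[H_n(t)+\tilde A^{(n)}(t)-C_n]^+$, and $\tilde A^{(n)}(t)$ counts the queries assigned to $n$.
- **Routing.** BP runs on all commodities.
- **Computation.** Node $n$ combines as many pairs as it can, and the results join $Q_n^{(0,n)}$ directly.

Ties are broken arbitrarily throughout.

### C. Fluid Model

Divide time, queue lengths and cumulative flows by $r\to\infty$, along sample paths whose scaled initial states converge and whose scaled arrivals converge to their mean. Link rates are bounded, so a subsequence converges uniformly on compact intervals to Lipschitz functions. At almost every time the limit satisfies:

- **(F1)** Each commodity is conserved, and none leaves its sink.
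- **(F2)** A commodity flows over a link only if its differential is nonnegative and maximal.
- **(F3)** A link with a positive differential is fully used.
- **(F4)** Queries go only to minimizers of (1). If $n$ receives them at rate $\alpha_n$, then $\dot H_n\ge\alpha_n-C_n$, with equality when $H_n>0$.

These hold because a strict inequality in the limit holds in all nearby slots for large $r$. We call any solution of these relations and the capacity constraints a *fluid solution*. We never assume uniqueness.

### D. Problem Formulation

The system starts empty. It is *stable* if the time average of its expected total backlog stays bounded. Let $\lambda^*$ be the largest $\sum_n\lambda_n$ such that $\lambda_n\le C_n$ and the network can simultaneously carry the three commodities of each $n$ at rate $\lambda_n$. The *load* is $\lambda/\lambda^*$. The conjecture of [1] is that $\bar\pi_3$ is stable at every load below one.

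## III. Single Computation Node

In this section the network is undirected and $\mathcal N_C=\{n\}$.

### A. Achieving the Maximum Query Rate When a Source Computes

**Theorem 1.** *Let the network be connected and undirected, and let $n=s_2$ differ from $s_1$ and $d$. Suppose that $A(t)$ is bounded and that $C_n$ is at least the total capacity of the links at $n$. Then $\bar\pi_3$ is stable for every $\lambda<\lambda^*$ and every selection rule.*

*Proof.* Write $x$ for the raw packets from $s=s_1$ and $y$ for the results. Every $x$ packet finds its partner at $n$ and is combined in the next slot. So in the fluid model $y$ enters $n$ at the rate at which $x$ is delivered. Let $\mu$ be the delivery rate of $y$, and put $z^\pm=x\pm y$.

If $z^\pm_p>z^\pm_q$ on a link $e=\{p,q\}$, then $z^\pm$ flows from $p$ to $q$ at rate exactly $R_e$. Indeed, the link is fully used by commodities with the largest absolute differential, and a nonzero sum of two numbers has the sign of any term of largest modulus.

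Let $m=\max_vz_v^+$, and consider a time at which $m>0$ and all derivatives exist. Put $T^\pm=\{v:z_v^\pm=m\}$. Since $z^-\le z^+\le m$, we have $\dot z_v^\pm=\dot m$ on $T^\pm$. Also $n\notin T^-$, because $x_n=0$. Writing $R(T)$ for the capacity of the cut around $T$,
$$|T^\pm|\,\dot m=\lambda\mathbf 1_{s\in T^\pm}\mp\mu\mathbf 1_{d\in T^\pm}-R(T^\pm).$$

If $d\notin T^+$, then $R(T^+)\ge1$, and $R(T^+)\ge\lambda^*$ when $s\in T^+$. If $d\in T^+$, then also $d\in T^-$, because $y_d=0$. In that case $R(T^-)\ge(1+\mathbf 1_{s\in T^-})\lambda^*$, and adding the two equations cancels $\mu$. In both cases $\dot m$ is at most a fixed negative constant. Hence all fluid solutions of initial mass one vanish by a fixed time $T_0$.

Let $|Q|$ be the total length of the routing queues, and set $t_0=0$ and $t_{k+1}=t_k+\lceil T_0|Q(t_k)|\rceil+1$. Fluid convergence and bounded increments give
$$\mathbb E\big[|Q(t_{k+1})|^2\mid\text{history up to }t_k\big]\le\tfrac12|Q(t_k)|^2+O(1).$$
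So $\mathbb E|Q(t_k)|^2$ is bounded. The sum of $|Q|$ over block $k$ is $O(1+|Q(t_k)|^2)$, and the first $T$ blocks cover the first $T$ slots. Finally, the computation queue holds at most $|Q|+2C_n$ packets. ∎

### B. Losing Query Rate through Reordering

**Theorem 2.** *For every $\lambda\in(6/7,1)$ there are an undirected tree with one computation node and $\lambda^*=1$, and a local time-invariant selection rule, with the following property. If $A(t)\in\{0,1,2\}$ has mean $\lambda$ and $\mathbb P(A(t)=2)>0$, then under $\bar\pi_3$ the backlog grows linearly with positive probability. In particular the system is unstable.*

Put $\gamma=(\lambda-6/7)/4$ and $N=\lceil16/\gamma^3\rceil$. The tree has two *arms*. Arm $i$ is a path $s_i=v_1,\dots,v_N$ whose links have capacity 4. The last node of each arm, and $d$, are joined to $n$ by links of capacity 1. Let $C_n=2$.

Number the tags in order of arrival. Source 2 groups consecutive tags into batches. When the first tag of a batch arrives, the size of the batch is set to $2\lfloor\gamma NQ_{s_2}^{(2,n)}/8\rfloor+2$.

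On arm 1, older packets rank better. On arm 2, older batches rank better, and within a batch newer packets rank better. Each node first fills the link toward $n$ with its best-ranked raw packets, and then fills the other link with its worst-ranked ones. Results are selected arbitrarily.

Let $D_i(t)$ count the raw packets delivered by arm $i$ before slot $t$. In this subsection, implied constants depend only on $\lambda$.

**Lemma 1.** *On every sample path:*

*(a) any two nodes of an arm hold the same number of packets of each commodity, up to $O(1)$;*

*(b) $D_1(t)-D_2(t)=O(\sqrt t)$;*

*(c) $Q_n^{(0,n)}(t)\le2t/N+O(1)$.*

*Proof.* Fix a set of links. Let $\Phi(Q)$ be the sum over these links of the capacity times the largest absolute differential. Let $\Delta$ be the change that their transmissions make to $Q$ in one slot. A link is underused only if its differential is bounded. Thus, for every queue vector $Q'$,
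$$\langle Q,\Delta\rangle\le-\Phi(Q)+O(1),\qquad\langle Q',\Delta\rangle\ge-\Phi(Q'). \tag{2}$$

(a) Let $q_j\in\mathbb R^2$ list the two queue lengths at $v_j$, and let $\bar q$ be their mean over the arm. Put $V=\frac12\sum_j|q_j-\bar q|^2$ and $\Gamma=\sum_{j<N}\|q_j-q_{j+1}\|_\infty$. At most three packets enter or leave the arm per slot, and $\|q_j-\bar q\|_\infty\le\Gamma$. By (2), $V$ increases by at most $-4\Gamma+3\Gamma+O(1)$ per slot. Since $V\le N\Gamma^2$, it stays bounded.

(b) Let $Q'$ and $\Delta'$ be $Q$ and $\Delta$ with the two arms exchanged. Arrivals and new results cancel in $Q-Q'$. Applying (2) to all links, and to the mirror image, gives $\langle Q-Q',\Delta-\Delta'\rangle\le O(1)$. Hence $|Q-Q'|^2=O(t)$, and (b) follows.

(c) At most two pairs are completed per slot, and they are combined in the next slot. So $Q_n^{(0,n)}$ can grow only if a packet crossed from some $v_N$ to $n$ in the current or the previous slot. BP permits such a crossing only when $Q_n^{(0,n)}$ is at most the total content of $v_N$. Each query has at most one packet on an arm, so by (a) this content is at most $2t/N+O(1)$. ∎

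**Lemma 2.** *Let $P$ be an initial segment of the ranking on an arm, and call the other raw packets late. Suppose that at most $I$ late packets have arrived at any time when some member of $P$ has not. Suppose also that either $I=0$, or every node of the arm holds at least $\lceil I/N\rceil+4$ raw packets whenever a late packet is present. Then no late packet reaches $n$ before all of $P$ does.*

*Proof.* Put $h=\lceil I/N\rceil$. Let link $j$ lead from $v_j$ toward $n$, and regard arrival as crossing link 0. We prove the following invariant by induction on time: if a member of $P$ is behind link $j$, then at most $(I-jh)^+$ late packets are beyond link $j$. The case $j=0$ is the hypothesis, and $j=N$ is the conclusion.

Suppose that a member of $P$ is behind link $j\ge1$ at the end of a slot.

- If a late packet crossed link $j$ forward, then $v_j$ sent all its members of $P$ forward. So some member began the slot behind link $j-1$, and at most $(I-(j-1)h)^+$ late packets began beyond that link. At least $h$ of them were at $v_j$ and were not sent forward.
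- If a member of $P$ crossed link $j$ backward, then $v_{j+1}$ sent all its late packets backward. The late packets still beyond link $j$ began the slot beyond link $j+1$, and there were at most $(I-(j+1)h)^+$ of those.
- Otherwise, a member of $P$ was already behind link $j$, and the count did not increase. ∎

*Proof of Theorem 2.* Let $\mathcal A(t)$ count the arrivals before slot $t$, and let $b(t)=\mathcal A(t)-D_2(t)$. Consider the event that $A(t)=2$ for $t<M$ and $\mathcal A(t)\ge M+(\lambda-\gamma)t$ for all $t\ge M$. It has positive probability, because a random walk with positive drift stays nonnegative forever with positive probability.

We show by induction that $b(t)\ge\gamma t$ on this event if $M$ is large. This is clear for $t\le M$. Let $t>M$, and assume it at all earlier times. No constant below depends on $M$.

Let batch $k$ consist of tags $T_k+1,\dots,T_{k+1}$, have size $B_k$, and open in slot $\sigma_k$. Then $b(\sigma_k)\le T_k\le2\sigma_k+1$, and Lemma 1(a) gives $B_k=\gamma b(\sigma_k)/4+O(1)$. Therefore
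$$\gamma^2T_k/8-O(1)\le B_k\le\gamma T_k/4+O(1), \tag{3}$$
where the lower bound requires $\sigma_k<t$.

From slot $\sigma_k$ until slot $t-1$, every node of arm 2 holds at least $\gamma T_k/(2N)-O(1)$ raw packets. So once $T_k$ exceeds a constant $T_*$, Lemma 2 applies up to time $t$ with $I=B_k$, and batch $k$ is delivered in reverse order. Lemma 2 with $I=0$ shows that whole batches, and the packets of arm 1, are delivered in order.

Let $t_k$ and $t_k'$ be the first times at which $D_2$ equals $T_k$ and $T_k+B_k/2$. Suppose $T_k\ge T_*$ and $t_{k+1}\le t$. Clearly $t_k'-t_k\ge B_k/2$. By Lemma 1(b), up to errors $O(\sqrt{t_{k+1}})$, the number of completed pairs is $T_k$ at time $t_k'$ and $T_{k+1}$ at time $t_{k+1}$. Between these times, up to the same errors, $B_k$ raw packets enter $n$ and $B_k$ results are produced. Lemma 1(c) bounds how many results can stay at $n$, and the links at $n$ have total capacity 3. Hence
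$$t_{k+1}-t_k\ge\frac76B_k-\frac{2t_{k+1}}{3N}-O\big(\sqrt{t_{k+1}}\big). \tag{4}$$

Put $\theta=6/7+\gamma$, so that $7/6-\gamma>1/\theta$, and enlarge $T_*$ if necessary. If $t_{k+1}\le T_{k+1}/\theta$, then $t_{k+1}\le\frac32T_k$, and by (3) the two error terms in (4) total at most $\gamma B_k$. So in every case
$$t_{k+1}-T_{k+1}/\theta\ge\min\{0,\;t_k-T_k/\theta\}.$$
It follows that $T_k\le\theta t_k+O(1)$ whenever $t_k\le t$. For the last such $k$,
$$D_2(t)\le T_{k+1}\le(1+\gamma/4)\theta t+O(1)\le(\lambda-2\gamma)t+O(1).$$
Thus $b(t)\ge\gamma t+M-O(1)$, which closes the induction. ∎

## IV. Multiple Possible Computation Nodes

We now allow directed links. Every computation below takes place at a source, so the order of the tags plays no role.

### A. The Network and Its Feasible Query Rate

Fix an integer $c\ge30$ and put
$$\lambda=400c^2,\qquad\nu=c\lambda,\qquad L=10\lambda,\qquad K=Lc=10\nu.$$
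The network $\mathcal G_1$ has nodes $s,n,d$, nodes $u_j,v_j$ for $1\le j\le L$, and $N-1$ leaves, where $N$ will be large.

| Part | Links | Capacity of each link |
|---|---|---|
| Reservoir | $s\to$ leaf and leaf $\to s$ | $1$ |
| Parallel paths | $s\to u_j\to v_j\to n$ | $c$ |
| Snake | $d\to u_1\to v_1\to u_2\to\dots\to v_L\to s$ | $c$ |
| Exit from $n$ | $n\to d$ | $\nu$ |
| Exit from $s$ | $s\to d$ | $3c$ |

Each link $u_j\to v_j$ is shared by a parallel path and the snake.

The sources are $s_1=s$ and $s_2=n$. Both compute, with $C_s=1$ and $C_n=K$. A query assigned to $n$ sends a raw packet $x$ from $s$ to $n$, and then a result $y$ to $d$. A query assigned to $s$ sends a raw packet $w$ from $n$ to $s$, and then a result $y'$ to $d$. Computing everything at $n$ shows that $\lambda^*\ge\nu=c\lambda$.

The network $\mathcal G_2$ adds a node $a$, a link $n\to a$ of capacity $K$, and a link $a\to d$ of capacity $10c$. It has no load balancer and carries three commodities:

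- $x$ arrives at $s$ at rate $\lambda$ and has sink $n$;
- each delivered $x$ packet creates one $y$ packet at $n$, with sink $d$;
- $w$ arrives at $a$ at rate 1 and has sink $s$.

Spread $x$ evenly over the parallel paths, send $y$ over $n\to d$, and send $w$ over $a\to d$ and the snake. No link is then loaded beyond a fraction $2/c$ of its capacity. Both networks are strongly connected.

### B. Instability at Arbitrarily Low Load

**Theorem 3.** *For every $\delta>0$ there is a strongly connected directed network, with two computation nodes and one Poisson query stream of rate $\lambda\le\delta\lambda^*$, on which $\bar\pi_3$ is unstable for every selection and tie-breaking rule.*

**Theorem 4.** *For every $\delta>0$ there is a strongly connected directed wired network with three commodities such that the following holds. Two commodities have independent Poisson arrivals, and each delivery of the first creates one packet of the third at the same node. A static routing uses at most a fraction $\delta$ of every link's capacity. Yet BP is unstable for every selection and tie-breaking rule.*

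In both theorems, the time-averaged backlog grows linearly with positive probability.

Let $g$ be the source of $w$, so $g=n$ in $\mathcal G_1$ and $g=a$ in $\mathcal G_2$. We call the link $g\to d$ the *gate* and denote its capacity by $R\ge10c$. The instability is a growing cycle of four steps.

1. A stock of $w$ at $d$ drains slowly through the snake and blocks all $L$ paths. Meanwhile $x$ accumulates, spread too thinly over the reservoir to win any link.
2. When the stock runs out, the whole backlog of $x$ becomes a tall queue of $y$.
3. This queue occupies the gate, and $w$ accumulates behind it.
4. The gate opens, and a larger stock of $w$ reaches $d$.

Write $x_v,y_v,w_v,y'_v$ for the queue lengths. Let $X$ be the total amount of $x$ at $s$ and its leaves, and let $\bar X(t)=\max_{\tau\le t}X(\tau)$. Put
$$Y=y_g,\qquad W=w_g,\qquad U=w_d,\qquad H=H_s.$$
In $\mathcal G_1$ set $y_a=0$. In $\mathcal G_2$ ignore all statements about $H$ and $y'$. Let $\alpha_x$ and $\alpha$ be the arrival rates of $x$ and $w$, let $\varphi$ be the delivery rate of $x$, and let $f$ be the rate of $w$ on the gate.

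In both networks $y$ enters $n$ at rate $\varphi$. In $\mathcal G_1$ this is because $C_n=K$ and every $x$ packet finds its partner waiting. We consider fluid solutions that start with $W=H=m\le3$ and everything else empty.

**Lemma 3.** *Any sequence of such solutions with $N\to\infty$ has a subsequence along which $X,y_n,y_a,W,U,H$, the cumulative arrivals, and the cumulative flows outside the reservoir converge uniformly on compact intervals. Almost everywhere, the limit satisfies:*

- **(R1)** *$\dot X=\alpha_x-\varphi$ and $0\le\varphi\le K$. The links leaving $n$ and $a$ obey (F2) and (F3) with $y$ and $w$ as the only competitors. In $\mathcal G_2$, $w_n=0$ and $y_n\le y_a$.*
- **(R2)** *$\alpha-f\le\dot W\le\alpha$ and $\dot U\ge f-c$. Where $U>0$, we have $\dot W=\alpha-f$, $\dot U=f-c$ and $\varphi=0$.*
- **(R3)** *If $U(t_1)=0$ and $f=0$ on $[t_1,t_2]$, then $\varphi=K$ wherever $X>0$ in this interval.*
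- **(R4)** *If $W(t_1)=U(t_1)=0$, then $\int_{t_1}^{t_2}(K-\varphi)X\,dt\le2L\bar X(t_2)\int_{t_1}^{t_2}\alpha\,dt$.*
- **(R5)** *In $\mathcal G_2$, $\alpha_x=\lambda$ and $\alpha=1$. In $\mathcal G_1$, $\alpha_x+\alpha=\lambda$ and $\alpha-1\le\dot H\le\alpha$, with $\alpha=0$ if $Y<W+H$ and $\alpha=\lambda$ if $Y>W+H$.*

Call a time $t$ *primed* if $U>0$ and, at that time,
$$y_n+y_a\le U/4,\quad W\le2U,\quad t\le10U,\quad\bar X\le2\lambda U/c,\quad U/2\le H\le cU. \tag{5}$$
Call it *strictly primed* if all these inequalities are strict. The definitions are invariant under scaling, and they apply to sample paths as well.

**Lemma 4.** *In any limit given by Lemma 3, a primed time with $U=U_0$ is followed by a strictly primed time with $2U_0<U<\lambda U_0$. If $m=1$, there is a strictly primed time with $U>1/3$.*

Both lemmas are proved in the Appendix.

*Proof of Theorems 3 and 4.* Take $c\ge\max\{30,2/\delta\}$. We transfer Lemma 4 first to a finite network and then to sample paths.

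For some $N$, both conclusions of Lemma 4, the first with $U_0=1$, hold for every fluid solution with $m\le3$. Otherwise, take counterexamples with $N\to\infty$ and pass to a limit by Lemma 3. Primed times with $U=1$ lie in $[0,10]$, and (5) is a closed condition, so the limit satisfies the corresponding hypothesis of Lemma 4. The conclusion consists of strict inequalities at a single time, so it also holds for large $N$. This is a contradiction. Fix such an $N$.

Let $E_M$ be the event that $M$ packets of $w$ arrive in one slot at the start, and that afterwards the arrival counts over the first $t$ slots stay within $(M+t)^{3/4}$ of their means, for all $t$. For large $M$ this event has positive probability. In $\mathcal G_1$ it requires the burst to be assigned to $s$. If the tie in the empty state is always resolved in favor of $n$, let a single query arrive first. Then (1) strictly favors $s$ in the next slot. We measure time from just after the burst.

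Paths in $E_M$, scaled by any $r\ge M/3$, converge along subsequences to fluid solutions with $m\le3$ as $M\to\infty$. So the same compactness argument applies. For some $M$, every path in $E_M$ has a primed slot with $U\ge M/3$. Moreover, every such slot with $U=r$ is followed by a primed slot with $2r<U<\lambda r$.

We obtain slots $t_k\le10U_k$ with $2U_k<U_{k+1}<\lambda U_k$, where $U_k=U(t_k)$. Since $U$ falls by at most $c$ per slot, $\sum_{\tau\le11U_k}U(\tau)\ge U_k^2/(4c)$. The ratios $U_{k+1}/U_k$ are bounded, so $\sum_{\tau\le t}U(\tau)$ is at least a positive constant times $t^2$ for all large $t$. Fatou's lemma shows that the system is unstable. ∎

### C. Discussion on $\bar\pi_3$

Without the regulator, the quadratic drift argument acquires an extra term: the queue $Q_n^{(0,n)}$ multiplied by the excess of results produced over queries assigned. The cumulative excess is never positive. In our examples, however, the excess is positive when that queue is tall.

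Dependence is the only cause of the instability in Theorem 4. If $y$ is replaced by an independent Poisson flow of the same rate, BP is stable [2], [3]. Bounded corrections do not help. Adding a bounded bias to the differentials, or holding new $y$ packets in a bounded buffer, leaves the fluid model of $\mathcal G_2$ unchanged, and with it the proof.

Our networks are large, and the value of $N$ in this section comes from compactness. The results are therefore consistent with the small grid simulated in [1].

## V. Conclusions

The throughput guarantee of BP does not survive when its deliveries become its arrivals. On directed networks no fixed fraction of the guarantee survives. A generally valid policy needs a further mechanism, such as the regulator of [1] or the coupling between stages in [4]–[7].

Two questions about undirected networks remain open. We do not know whether $\bar\pi_3$ is always stable below $\lambda^*$ under oldest-first or FIFO selection. We also do not know whether it retains a constant fraction of $\lambda^*$ under every selection rule. By Theorem 2, such a constant is at most $6/7$.

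## Appendix

### A. Proof of Lemma 3

Fix $N\ge\lambda+K+4c+1$ and a fluid solution. Commodity $y$ is confined to $n$ and $a$, and $w$ never enters a leaf.

By (F2), nothing flows from a shorter queue to a longer one. This gives a *maximum principle*. Suppose that a commodity starts at levels at most $\theta$ on a set of nodes, and enters the set only from nodes at levels at most $\theta$. Then the sum of its excesses over $\theta$ on that set stays zero.

*The reservoir is level.* For $v$ equal to $s$ or a leaf, let $q_v=(x_v,y'_v)$, with mean $\bar q$, and put $V=\frac12\sum_v|q_v-\bar q|^2$. The two links between $s$ and a leaf $v$ lower $V$ at rate at least $\|q_s-q_v\|_\infty$. All other traffic enters or leaves at $s$, at total rate at most $N$. It raises $V$ at rate at most
$$N\|q_s-\bar q\|_\infty\le\sum_v\|q_s-q_v\|_\infty.$$
So $V$ stays zero and $x_s=X/N$. By the maximum principle, $x_v\le h:=\bar X/N$ at every node.

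*Commodity $y'$ vanishes.* Let $P=Ny'_s+(x_s-x_d)^+$. When $P>0$, the link $s\to d$ is fully used by commodities with positive differential, which lowers $P$ at rate at least $3c$. Other traffic raises $Ny'_s$ at rate at most $1+c$, raises $x_s$ at rate at most 1, and lowers $x_d$ at rate at most $c$. So $P$ stays zero, and by the maximum principle $y'$ vanishes everywhere. Also $H_n=0$, because $C_n>\lambda$.

*The snake holds little $w$.* Number its $2L$ interior nodes backward from $s$. By induction on $i$, the $i$th node has $w\le ih$. Indeed, above that level $w$ has the strictly largest differential on the outgoing snake link. It then leaves at rate at least $c$ and enters at rate at most $c$, while $h$ is nondecreasing. Hence $w\le2Lh$ on all these nodes. In $\mathcal G_2$ the maximum principle gives $w_n\le2Lh$ as well.

*Passing to the limit.* Let $N\to\infty$. The quantities in the lemma are Lipschitz uniformly in $N$, so a subsequence converges. Also $h\to0$ uniformly on compact intervals. Strict inequalities in the limit hold locally for large $N$. This gives (R5), and all of (R1) except $y_n\le y_a$. For the latter, if $y_n>y_a$ then $n\to a$ carries $y$ at rate $K\ge\varphi$, so $y_n-y_a$ decreases.

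*Proof of (R2).* The lower bounds on $\dot W$ and $\dot U$ follow from conservation. Where $W>0$, no $w$ flows into $g$ over a link, so $\dot W=\alpha-f$. Where $W=0$, $\dot W=0$ almost everywhere. Thus $\dot W\le\alpha$.

Now take a compact interval on which the limiting $U$ is positive. For large $N$, choose constants $\theta_N\to0$ with $2Lh<\theta_N<w_d$ on this interval. The link $d\to u_1$ carries $w$ at rate $c$, and $w$ enters $d$ only through the gate.

Consider those of the nodes $n,a$ at which $w<\theta_N$. No $w$ leaves this set, and all $w$ sent over a link $v_j\to n$ enters it. So $\sum_{v\in\{n,a\}}\min\{w_v,\theta_N\}$ grows at least as fast as $w$ leaks from the snake into $n$. The total leak is therefore at most $2\theta_N$.

In the limit, then, $\dot W=\alpha-f$ and $\dot U=f-c$, and every snake link carries $w$ at rate $c$. No $x$ crosses any link $u_j\to v_j$, so $\varphi=0$.

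*Proof of (R3) and (R4).* Return to finite $N$, and put $\theta=2Lh(t_2)$. Let $\psi(0)=0$ and $\psi'(z)=\min\{z,\theta\}$. Let $\mathcal B$ consist of all nodes for (R4), and of all nodes except $g$ for (R3). Define
$$\Psi=\tfrac12\sum_vx_v^2+\sum_{v\in\mathcal B}\psi(w_v).$$

Arrivals of $x$ raise $\Psi$ at rate $\alpha_xx_s$. Each unit of $w$ entering $\mathcal B$ raises it by at most $\theta$. No other movement raises it.

On the parallel paths, $w$ leaves only nodes at level at most $\theta$. So each link of these paths with a positive differential lowers $\Psi$ at rate at least $c$ times that differential, whether it carries $x$ or $w$. The differentials of $x$ along each path sum to $x_s$. Therefore
$$\dot\Psi\le(\alpha_x-K)x_s+\theta\iota,$$
where $\iota=\alpha$ for (R4) and $\iota=f$ for (R3).

Integrate over $[t_1,t_2]$, multiply by $N$, and let $N\to\infty$. The first part of $N\Psi$ tends to $X^2/2$. The second part is nonnegative. At $t_1$ it is at most $2L\bar X(t_2)\sum_{v\in\mathcal B}w_v(t_1)$, which tends to zero by hypothesis. Using $\dot X=\alpha_x-\varphi$, we obtain
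$$\int_{t_1}^{t_2}(K-\varphi)X\,dt\le2L\bar X(t_2)\int_{t_1}^{t_2}\iota\,dt.$$
Since $\varphi\le K$, this proves both statements. ∎

### B. Proof of Lemma 4

Call the gate *busy* when $Y>0$ or $W>U$. By (R1), a busy gate is fully used, and $Y\ge(y_n+y_a)/2$ always.

**Step 1: blocking.** Let $t_0$ be primed with $U(t_0)=U_0$, and let $t_1$ be the next zero of $U$. By (R2), $t_1-t_0\ge U_0/c$, and $\varphi=0$ until $t_1$.

In $\mathcal G_1$ we have $Y\le U_0/4<H$, and hence $\alpha=0$, until $\min\{t_1,t_0+U_0/4\}$. So in both networks $W+U$, which starts at most $3U_0$, falls at rate at least $c-1$ during this time. It follows that $t_1-t_0<U_0/4$.

The gate can stay busy from $t_0$ for a time at most $\frac94U_0/(R-1)<U_0/c$. When it stops, no $y$ remains and $W\le U$. Both facts persist until $t_1$, because $\varphi=0$ and $W-U$ decreases whenever it is positive. So at $t_1$ we have $y_n=y_a=W=U=0$. With $\xi=X(t_1)$,
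$$\lambda U_0/c\le\xi\le\lambda U_0/3,\qquad\bar X\le2\xi,\qquad0<H\le cU_0\le\xi/400. \tag{6}$$

**Step 2: the burst.** Measure time $\tau$ from $t_1$. For small $\tau$ we have $\alpha\le1$, $X\ge\xi/2$ and $\bar X\le2\xi$. Then (R4) gives $\int_0^\tau(K-\varphi)\le8L\tau\le K\tau/2$. Commodity $y$ leaves the network at rate at most $\nu+10c\le2\nu$. So $y_n+y_a\ge3\nu\tau$, and $Y>\tau\ge W$ for small $\tau>0$.

Let $\tau_2$ be the first positive time at which $Y=W$. Before $\tau_2$ the gate carries no $w$. Hence $U=0$ by (R2), and $\varphi=K$ whenever $X>0$ by (R3).

While $X>0$, the total amount of $y$ grows at rate at least $0.8K$, so $Y\ge0.4K\tau>\lambda\tau\ge W$. Thus $X$ reaches zero at a time $\tau_1<\tau_2$, with $\xi/K\le\tau_1\le\xi/(K-\lambda)$. At that time $0.8\xi\le y_n+y_a\le1.1\xi$.

**Step 3: the closed gate.** On $[\tau_1,\tau_2]$ we have $X=0$ and $\varphi\le\lambda$. So $y_n$ falls at rate at least $\nu-\lambda$ whenever it is positive. It cannot remain positive in this interval beyond $\tau^*=1.3\xi/\nu$. Put $\omega=W(\tau_2)$.

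In $\mathcal G_1$, $Y=y_n$, so $\tau_2\le\tau^*$. Until $\tau_2$,
$$W+H\le\xi/400+2\lambda\tau^*<\xi/10.$$
The queue $Y$ needs time at least $0.7\xi/\nu$ to fall to $\xi/10$, and $\alpha=\lambda$ throughout that time. Therefore $\omega=\int_0^{\tau_2}\alpha\ge0.7\xi/c$. In particular $\tau^*\le\omega/10$, and (R5) gives
$$0.9\,\omega\le H(\tau_2)\le\omega+\xi/400. \tag{7}$$

In $\mathcal G_2$, $W=\tau$, and $Y\ge0.4\xi-10c\tau$ after $\tau_1$. So $\omega=\tau_2\ge\xi/(26c)>\tau^*$. From $\tau^*$ to $\tau_2$ we have $y_n=0$, and $a$ receives no more $y$. Hence $Y\le\xi+\lambda\tau^*\le2\xi$, and $\tau_2$ is finite.

In both networks, at $\tau_2$ we have $X=U=0$ and $Y=W=\omega$, there is no $y$ outside $g$, and
$$\xi/(26c)\le\omega\le2\xi,\qquad\tau_2\le\omega. \tag{8}$$

**Step 4: the open gate.** This step uses only that, at its start, $X=U=0$, $Y\le W=\omega$, $H\ge0.9\omega$, and there is no $y$ outside $g$. Measure time $\sigma$ from this moment. Let $F(\sigma)=\int_0^\sigma f$, and let $\sigma_3$ be the end of the gate's busy period.

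We claim that $U>0$ on $(0,\sigma_3]$. Let $0<\sigma\le\sigma_3$, and suppose that $g$ has received at most $R\sigma'/10$ of $y$ by each time $\sigma'\le\sigma$. At every such time,
$$Y\le\omega+R\sigma'/10-(R\sigma'-F),\qquad W-U\ge\omega-2F.$$
So $F(\sigma')\ge0.3R\sigma'$ whenever $Y\ge W-U$. At all other times the gate carries only $w$, and $\dot F=R$. Hence $F(\sigma)\ge0.3R\sigma$, and
$$U(\sigma)\ge F(\sigma)-c\sigma\ge2c\sigma. \tag{9}$$

If $Y<W$ at the start, then $U>0$ for small $\sigma$ directly. If $Y=W$, the supposition holds for small $\sigma$. Indeed, $X$ started at zero, so at most $\lambda\sigma$ of $y$ has been produced. In $\mathcal G_1$ we have $\lambda\le R/10$. In $\mathcal G_2$ we have $y_n<y_a$ for small $\sigma$, so $a$ receives nothing.

As long as $U>0$, no $y$ is produced, and the supposition continues to hold. So (9) rules out a first zero of $U$ in $(0,\sigma_3]$. This proves the claim.

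It follows that $\varphi=0$ until $\sigma_3$. The inequality $Y\le W$ persists, because $Y-W$ decreases whenever it is positive. In $\mathcal G_1$ we also have $H>0$ for $\sigma<0.9\omega$, so $\alpha=0$ during this time. In both networks, therefore, $\sigma_3\le2\omega/(R-1)\le\omega/(4c)$.

At $\sigma_3$ there is no $y$, $W\le U$, and $3\omega/4\le W+U<\omega$. The value $U'=U(\sigma_3)$ satisfies
$$3\omega/8\le U'<\omega,\qquad X=\lambda\sigma_3<\lambda U'/c,\qquad H>U'/2. \tag{10}$$

**Checking (5).** By (6), (8) and (10),
$$U'\ge\frac{\xi}{70c}\ge\frac{400}{70}U_0>5U_0,\qquad U'<2\xi<\lambda U_0.$$
The first two inequalities in (5) are strict at $\sigma_3$. The total elapsed time is at most $10U_0+U_0/4+\omega+\omega/(4c)<10U'$. Next,
$$\bar X\le\max\{2\xi,\lambda U'/c\}<2\lambda U'/c,$$
because $2\xi\le140cU'$ and $2\lambda/c=800c$. Finally, (7) and (10) give $U'/2<H\le\omega+\xi/400<cU'$. So this time is strictly primed.

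If $m=1$, the initial state meets the assumptions of Step 4 with $\omega=1$. Then (10), together with $\sigma_3\le1/(4c)$ and $H\le1$, gives a strictly primed time with $U\ge3/8$. ∎
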